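# A short proof of convergence for the semi-recursive Haar estimate of Hammerstein system nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Śliwiński, Hasiewicz and Wachel for their semi-recursive Haar estimate. Their setting is retained: an i.i.d. input with a density locally bounded away from zero, a linearly bounded nonlinearity, stable dynamics, and stationary output noise independent of the input. Under their conditions on the scale, the estimate tends in probability, at continuity points, to the target characteristic plus the time average of the noise. It is therefore consistent exactly when this average vanishes. The original statement omits this condition, which holds for the white noise treated in the original proof. The same argument gives the rate $k^{-1/3}$ for piecewise-Lipschitz nonlinearities and the recommended scale, provided that the density is locally bounded and sums of $n$ noise samples have variance $O(n^{4/3})$. Neither proviso can be dropped.

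**Keywords:** Hammerstein system, nonparametric identification, Haar kernel, correlated noise, convergence analysis.

## 1. Introduction

In a Hammerstein system, a static nonlinearity drives a linear filter. The nonlinearity can be recovered at a point by averaging the outputs whose inputs fall near that point. Such algorithms are easy to implement, but their analysis is complicated by the filter, which makes each output depend on the earlier inputs.

Recursive kernel algorithms of this type were studied by Greblicki and Pawlak (1989) and Krzyżak (1993); see also the monograph by Greblicki and Pawlak (2008). Śliwiński *et al.* (2013) introduced the Haar version considered here. They follow the customary route of expanding the variance of the numerator and bounding the covariance of each pair of kernel-weighted outputs. This calculation is the bulk of their proof, and it is carried out for white output noise only.

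We split the numerator by the *lag of the filter* instead. For a fixed lag the summands are orthogonal, so the triangle inequality replaces the covariance calculation. This has the following advantages:

1. The convergence proof consists of one identity, two orthogonality observations and a summation by parts. The last step is unnecessary for white noise.
2. Every correlation structure of the noise is covered, and the limit is identified in each case (Theorem 1).
3. The convergence rate follows from the same two inequalities, with no auxiliary lemma on random quotients (Theorem 2).

The devices themselves are known. Handling a linear process one lag at a time is standard in time series analysis (cf. Phillips and Solo, 1992). Martingale decompositions were applied to kernel regression by Mielniczuk and Wu (2004), and to its recursive version by Huang *et al.* (2014), who prove finer limit theorems under quantitative dependence conditions. The separate effect of long-range noise in random-design regression was described by Csörgő and Mielniczuk (1999) and Yang (2001). Replacing random selectors by their means and summing by parts is the usual approach to the random ergodic averages of Bourgain (1988); see Darwiche and Schneider (2020) and Ernst and Schneider (2026). Our contribution is to combine these devices into a short proof for the present algorithm.

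Two corrections to the original statements are unavoidable. The convergence theorem is false for literally *arbitrary* noise correlation (Remark 1), so we prove it for exactly those noises for which it is true. The rate theorem needs a restriction on the noise, as well as the upper bound on the density that its original proof already uses (Appendices A and B).

## 2. Problem statement

We observe the pairs $(x_k,y_k)$, $k=1,2,\dots$, where

$$
y_k=\sum_{i=0}^{\infty}\lambda_i m(x_{k-i})+z_k .
$$

An estimation point $x$ is fixed throughout, and $\|U\|=(EU^2)^{1/2}$. The assumptions are those of Śliwiński *et al.* (2013). As in their Appendix C, the lower bound on the density is understood to hold around $x$.

**A1.** The inputs $x_k$, $k\in\mathbb Z$, are i.i.d. with a finite second moment. Their density satisfies $f\ge\delta>0$ in a neighborhood of $x$.

**A2.** The function $m$ is Borel and $|m(u)|\le c_0+c_1|u|$ for all $u$.

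**A3.** $\sum_{i\ge0}|\lambda_i|<\infty$ and $\lambda_0\ne0$.

**A4.** The noise $\{z_k\}$ is independent of $\{x_k\}$, has zero mean, and is wide-sense stationary. Its covariance $r(j)=Ez_kz_{k+j}$ is unrestricted.

The target characteristic is $\mu(u)=\lambda_0m(u)+Em(x_1)\sum_{i\ge1}\lambda_i$. With $\zeta_k=m(x_k)-Em(x_1)$, we have

$$
y_k=\mu(x_k)+\sum_{i=1}^{\infty}\lambda_i\zeta_{k-i}+z_k. \tag{1}
$$

By A1–A3, $\|\zeta_1\|<\infty$ and the series converges in mean square.

Put $Z_n=z_1+\dots+z_n$. The mean ergodic theorem (Doob, 1953, Ch. X, §6) states that under A4 there is a random variable $\bar z$ such that

$$
\|Z_n/n-\bar z\|\to0,\qquad E\bar z^2=\lim_{n\to\infty}\frac1n\sum_{j=0}^{n-1}r(j). \tag{2}
$$

We call $\bar z$ the *time average* of the noise. It vanishes, for instance, whenever $r(j)\to0$. The theorem is quoted only to guarantee that $\bar z$ exists and to express it through $r$. A reader who assumes $\|Z_n\|=o(n)$ does not need it.

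## 3. Identification algorithm

Let $K(1)\le K(2)\le\dots$ be integer scale factors, and put $h_l=2^{-K(l)}$. At step $l$, the Haar kernel is the indicator of the window

$$
W_l=\{u:\ 0\le 2^{K(l)}x-\lfloor 2^{K(l)}u\rfloor\le1\}.
$$

This is the union of the one or two dyadic cells $[jh_l,(j+1)h_l)$ whose closures contain $x$. Consequently,

$$
W_l\subset[x-h_l,x+h_l],\qquad |W_l|\ge h_l,\qquad W_{l+1}\subset W_l, \tag{3}
$$

where $|W_l|$ denotes length. Let $\phi_l$ be the indicator of the event $\{x_l\in W_l\}$.

**Algorithm 1** (Śliwiński *et al.*, 2013). Start from $N_0=0$ and $\hat\mu_0(x)=0$. With the convention $0/0=0$, compute

$$
N_k=N_{k-1}+\phi_k,\qquad
\hat\mu_k(x)=\hat\mu_{k-1}(x)+\frac{\phi_k}{N_k}\,[y_k-\hat\mu_{k-1}(x)].
$$

Multiplying by $N_k$ gives $N_k\hat\mu_k(x)=N_{k-1}\hat\mu_{k-1}(x)+\phi_ky_k$. Hence

$$
N_k[\hat\mu_k(x)-\mu(x)]=S_k,\qquad\text{where } S_k=\sum_{l=1}^k\phi_l\,[y_l-\mu(x)]. \tag{4}
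$$

## 4. Convergence of the algorithm

**Theorem 1.** *Suppose that A1–A4 hold, that $\mu$ is continuous at $x$, and that*

$$
K(k)\to\infty,\qquad \sum_{l=1}^{\infty}2^{-K(l)}=\infty. \tag{5}
$$

*Then*

$$
\hat\mu_k(x)\to\mu(x)+\bar z\quad\text{in probability}.
$$

*In particular, $\hat\mu_k(x)\to\mu(x)$ in probability if and only if $\bar z=0$ almost surely.*

*Proof.* Write

$$
p_l=E\phi_l,\qquad s_k=\sum_{l=1}^kp_l,\qquad T_k=\sum_{l=1}^kp_lz_l .
$$

By A1 and (3), $p_l\ge\delta h_l$ for large $l$, so $s_k\to\infty$. The $\phi_l$ are independent, so $\operatorname{var}N_k\le s_k$ and $N_k/s_k\to1$ in probability. In view of (4), it suffices to prove that $S_k/s_k\to\bar z$ in probability. From (1),

$$
S_k-T_k=\sum_{l=1}^k\phi_l[\mu(x_l)-\mu(x)]
+\sum_{i=1}^{\infty}\lambda_i\sum_{l=1}^k\phi_l\zeta_{l-i}
+\sum_{l=1}^k(\phi_l-p_l)z_l. \tag{6}
$$

*Bias error.* Let $\omega_l=\sup_{|u-x|\le h_l}|\mu(u)-\mu(x)|$. This is finite by A2 and tends to zero by continuity. The first sum in (6) has mean absolute value at most $\sum_{l\le k}p_l\omega_l$.

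*Variance error.* Fix a lag $i\ge1$. The variables $\phi_l\zeta_{l-i}$, $l=1,2,\dots$, are orthogonal. Indeed, for $l<j$, the factor $\zeta_{l-i}$ in the product $\phi_l\zeta_{l-i}\phi_j\zeta_{j-i}$ has zero mean and is independent of the other three, which depend on later inputs. The variables $(\phi_l-p_l)z_l$ are also orthogonal, because the centered factors $\phi_l-p_l$ are independent of one another and of the noise. Therefore

$$
\Big\|\sum_{l=1}^k\phi_l\zeta_{l-i}\Big\|^2=s_k\|\zeta_1\|^2,\qquad
\Big\|\sum_{l=1}^k(\phi_l-p_l)z_l\Big\|^2\le s_k\|z_1\|^2 .
$$

With $c=\|z_1\|+\|\zeta_1\|\sum_{i\ge1}|\lambda_i|$, the triangle inequality in (6) gives

$$
E|S_k-T_k|\le\sum_{l=1}^kp_l\omega_l+c\sqrt{s_k}. \tag{7}
$$

The right-hand side is $o(s_k)$, since $\omega_l\to0$ and $s_k\to\infty$. It remains to show that $T_k/s_k\to\bar z$.

*Time average of the noise.* Put $d_n=p_n-p_{n+1}$ for $n<k$, and $d_k=p_k$. The windows are nested, so $d_n\ge0$. Moreover, $\sum_{n=l}^kd_n=p_l$. Summation by parts thus yields

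$$
\|T_k-s_k\bar z\|=\Big\|\sum_{n=1}^kd_n(Z_n-n\bar z)\Big\|
\le\sum_{n=1}^kd_n\|Z_n-n\bar z\|. \tag{8}
$$

Given $\varepsilon>0$, (2) provides a constant $a$ with $\|Z_n-n\bar z\|\le a+\varepsilon n$ for all $n$. Since $\sum_nd_n=p_1\le1$ and $\sum_nnd_n=s_k$, the bound in (8) is at most $a+\varepsilon s_k$. Hence $\|T_k/s_k-\bar z\|\to0$. ∎

**Remark 1.** Theorem 1 of Śliwiński *et al.* (2013) asserts convergence to $\mu(x)$ under A1–A4 and (5) alone. Take $m\equiv0$ and $z_k=z$ for all $k$, where $z=\pm1$ with equal probabilities. Then A4 holds and $\mu(x)=0$, but $\hat\mu_k(x)=z$ as soon as $N_k>0$. Theorem 1 above shows that a nonzero time average is the only obstruction.

**Remark 2.** For white noise, $\|T_k\|^2\le r(0)s_k$, so the proof ends at (7). More generally, for every integer $L\ge0$,

$$
\|T_k\|^2\le(2L+1)\,r(0)\,s_k+s_k^2\sup_{j>L}|r(j)|,
$$

so (8) can be bypassed whenever $r(j)\to0$. Nesting of the windows is used only in (8). For such noise, Theorem 1 therefore holds for every real sequence $K(k)$ satisfying (5), monotone or not.

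### 4.1. Convergence rate

Call $\mu$ *piecewise-Lipschitz* if it has finitely many jumps and is Lipschitz between them. We write $U_k=O_P(b_k)$ when the sequence $U_k/b_k$ is bounded in probability.

**Theorem 2.** *Suppose that A1–A4 hold, that $\mu$ is piecewise-Lipschitz and continuous at $x$, that $f$ is bounded in a neighborhood of $x$, and that*

$$
\|Z_n\|=O(n^{2/3}). \tag{9}
$$

*If $K(k)=\lfloor\frac13\log_2k\rfloor$, then $\hat\mu_k(x)-\mu(x)=O_P(k^{-1/3})$.*

*Proof.* Here $l^{-1/3}\le h_l<2l^{-1/3}$. Thus $\omega_l=O(l^{-1/3})$, while $p_l$ and $s_k$ have the exact orders $l^{-1/3}$ and $k^{2/3}$. By (7),

$$
E|S_k-T_k|=O(k^{1/3}). \tag{10}
$$

Condition (9) gives $\bar z=0$ and $\|Z_n\|\le C\sum_{l\le n}l^{-1/3}$ for some constant $C$. By (8),

$$
\|T_k\|\le C\sum_{n=1}^kd_n\sum_{l=1}^nl^{-1/3}
=C\sum_{l=1}^kp_l\,l^{-1/3}=O(k^{1/3}).
$$

Hence $S_k=O_P(k^{1/3})$. Since $N_k/s_k\to1$ in probability, the claim follows from (4). ∎

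**Remark 3.** As $\|Z_n\|^2\le2n\sum_{j=0}^{n-1}|r(j)|$, condition (9) holds for every absolutely summable covariance, and also when $r(j)=O(j^{-2/3})$. For Gaussian noise it is necessary (Appendix A).

**Remark 4.** The upper bound on $f$ serves only to ensure that $p_l=O(h_l)$. By the Lebesgue differentiation theorem, this holds at almost every $x$ for any density. At exceptional points the rate can fail (Appendix B).

## 5. Conclusions

The convergence of the semi-recursive Haar algorithm follows from the decomposition (6), in which every fluctuating term is a sum of orthogonal variables. The dynamics enter the error bound only through $\sum_{i\ge1}|\lambda_i|$, and the noise correlation only through the weighted sum $T_k$. This removes the covariance analysis from both the convergence proof and the rate proof. It also shows that, under A1–A4 and (5), the estimate is consistent at continuity points precisely when the time average of the noise is zero.

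## Appendix A. Necessity of the noise condition

The two appendices justify the additional hypotheses of Theorem 2. They are not used in the proofs above.

Let the noise be a Gaussian process, and keep all hypotheses of Theorem 2 except (9). Suppose that $\hat\mu_k(x)-\mu(x)=O_P(k^{-1/3})$. Since $EN_k=O(k^{2/3})$, (4) gives $S_k=O_P(k^{1/3})$. The bound (10) does not depend on (9), so $T_k=O_P(k^{1/3})$ as well. Each $T_k$ is a centered Gaussian variable, and hence $\|T_k\|=O(k^{1/3})$.

The $p_l$ are positive and nonincreasing, and summation by parts gives

$$
Z_k=\frac{T_k}{p_k}-\sum_{l=1}^{k-1}\Big(\frac1{p_{l+1}}-\frac1{p_l}\Big)T_l .
$$

Therefore $\|Z_k\|\le2p_k^{-1}\max_{l\le k}\|T_l\|=O(k^{2/3})$, which is (9).

For example, fractional Gaussian noise with Hurst index $H\in(2/3,1)$ has $\|Z_n\|=n^H\|z_1\|$. With this noise the estimate is consistent but does not attain the rate $k^{-1/3}$.

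## Appendix B. An unbounded input density

Take $x=0$ and the noise-free static system $y_k=|x_k|$, with the scale rule of Theorem 2. Then $\mu(u)=|u|$ and $W_l=[-h_l,h_l)$. For $j\ge1$, put

$$
a_j=2^{-6^j},\qquad q_j=a_j^{1/4},\qquad B_j=[a_j/2,a_j).
$$

Draw the input uniformly from $B_j$ with probability $q_j$, and uniformly from $[-1,1]$ with the remaining probability. Since $\sum_jq_j<1/2$, we have $f\ge1/4$ on $[-1,1]$. All hypotheses of Theorem 2 hold except the upper bound on $f$.

Let $L=a_j^{-3}$ and $k=a_j^{-9/2}$, both of which are integers, and let $j\to\infty$.

*Numerator.* For $l\le L$ we have $B_j\subset W_l$. The number of indices $l\le L$ with $x_l\in B_j$ is binomial with mean at least $q_jL\to\infty$. Each such index contributes at least $a_j/2$ to $S_k$, and all terms of $S_k$ are nonnegative. Hence $S_k\ge a_jq_jL/4$ with probability tending to one.

*Denominator.* The uniform component contributes at most $\sum_{l\le k}h_l\le3k^{2/3}=3L$ to $s_k$. The sets $B_i$ with $i\le j$ meet $W_l$ only when $h_l>a_j/2$, which forces $l<64L$. Together they contribute at most $64L$. The sets $B_i$ with $i>j$ contribute at most $2kq_{j+1}=2L$. Thus $s_k\le69L$, and $N_k\le138L$ with probability tending to one.

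By (4), along this subsequence and with probability tending to one,

$$
\hat\mu_k(0)-\mu(0)\ge\frac{a_jq_j}{552}=\frac{k^{-5/18}}{552}.
$$

Since $5/18<1/3$, the error is not $O_P(k^{-1/3})$.
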